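\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hm}{\hat{\mu}}
\begin{document}

\title[The tail and variance of SURE]{The tail and variance of Stein's unbiased risk estimate for reduced rank and other least squares estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stein's unbiased risk estimate (SURE) is valid for the reduced rank estimator because the discontinuities of this estimator lie in a set of codimension two. We ask what the codimension implies about the accuracy of SURE, and we answer the question for least squares over an arbitrary closed nonconvex set. Let $c$ be the codimension of the set of observations that have more than one least squares fit. If $c\geq 2$, then SURE has a Pareto tail of index exactly $c$, with an explicit constant. An unbiased risk estimate with finite variance exists if and only if $c \geq 3$. It thus exists for reduced rank estimation of complex matrices, but not of real matrices. For $c\leq 2$ we find the smallest variance of a risk estimate with bias at most $\epsilon$ on a ball of means, including the leading constant as $\epsilon \to 0$. It grows like $\log\log(1/\epsilon)$ for $c=2$ and like $(\log(1/\epsilon)/\log\log(1/\epsilon))^{1/2}$ for $c=1$.
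\end{abstract}

\maketitle

\section{Introduction}

Consider a $p\times q$ matrix $\mathbf{Y}$, $p \geq q$, with independent entries $Y_{ij}\sim\mathcal{N}(\mu_{ij},\sigma^2)$ and singular values $d_1\geq\ldots\geq d_q$. For $1\leq r<q$, the reduced rank estimator $\hm(r)$ keeps the first $r$ terms of the singular value decomposition. Its divergence is
\begin{equation}\label{eq:rr}
\nabla\cdot\hm(r)=pr+\sum_{k=1}^r\sum_{l=r+1}^q\frac{d_k^2+d_l^2}{d_k^2-d_l^2},
\end{equation}
see \cite{Candes} and \cite{Mukherjee}. The estimator is discontinuous where $d_r=d_{r+1}>0$. \cite{Hansen} proved that \eqref{eq:rr} is nevertheless an unbiased estimate of the degrees of freedom, the reason being that ties among the singular values have codimension two. Another proof was given by \cite{Mazumder}.

The ties cause no bias, but they are poles of \eqref{eq:rr}. One may ask whether such poles are the inevitable price of unbiasedness for a discontinuous least squares estimator, how heavy a tail they produce, and how much is gained by allowing a little bias.

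We study these questions for $y\sim\mathcal{N}(\mu,\sigma^2I)$ in $\R^n$, with $\sigma$ known, and the estimator $\hm(y)$ given by a point nearest to $y$ in a closed nonconvex set $K$. No smoothness of $K$ is assumed, and $\mu$ need not belong to $K$. With $\df=\sigma^{-2}\sum_i\mathrm{cov}(\hm_i,y_i)$, the risk and the estimate of \cite{Stein} are
\begin{align*}
\E|\hm-\mu|^2&=\E|y-\hm|^2-n\sigma^2+2\sigma^2\df,\\
\mathrm{SURE}&=|y-\hm|^2-n\sigma^2+2\sigma^2\,\nabla\cdot\hm.
\end{align*}

\cite{HansenSokol} showed in this generality that the divergence exists almost everywhere and that its bias is given by a singular measure. Formulas for the bias of other discontinuous estimators were found by \cite{Mikkelsen} and \cite{Mazumder}. These are results on first moments. The second order Stein formula of \cite{Bellec} gives the mean squared error of SURE, but it assumes a square integrable weak derivative. \cite{Oliveira} analyze the bias and variance of a particular bootstrap risk estimate, which needs no differentiability. Finally, \cite{Doss} and \cite{Liu} showed that in certain estimation problems the variance must diverge as the bias is removed. To our knowledge, neither the tail of SURE for nonconvex least squares nor the optimal rate of this divergence has been determined.

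The purpose of this paper is to show that both are governed by the codimension $c$ of the set $M$ of observations with more than one nearest point in $K$. At almost every $z\in M$ the nearest points form a round sphere, of radius $\rho(z)$ say. Put
\begin{equation}\label{eq:Lambda}
\Lambda=\omega_c\int_M\rho^c\phi\dd\HH^{n-c},
\end{equation}
where $\phi$ is the density of $y$, $\omega_c$ is the volume of the unit ball in $\R^c$ and $\HH^{k}$ is Hausdorff measure. Theorem \ref{thm:tail} states that for $c\geq2$,
$$\PP(\nabla\cdot\hm>t)\sim(c-1)^c\Lambda\,t^{-c},\qquad t\to\infty.$$
Theorem \ref{thm:price} gives, for every $c$, the asymptotically smallest variance of an estimate of $\df$ with bias at most $\epsilon$. For $c=2$, which includes the reduced rank estimator, it is $\Lambda\log\log(1/\epsilon)$.

\section{Ties}

This section describes the set $M$ and computes the probability that the observation is close to a tie. Throughout, $C$ denotes a positive constant that may change from line to line and may depend on $K$, $\mu$ and $\sigma$.

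Let $\Pi(z)$ be the set of points in $K$ nearest to $z$, let $\hm$ be a Borel selection of $\Pi$, and let $M=\{z : \#\Pi(z)>1\}$. Since $K$ is not convex, $M\neq\emptyset$ by the Bunt--Motzkin theorem. As in \cite{HansenSokol} we use the convex function
$$u(z)=\max_{x\in K}\left(x\cdot z-|x|^2/2\right),$$
whose subdifferential is $\partial u(z)=\mathrm{conv}\,\Pi(z)$. Note that $\partial u(z)\cap K=\Pi(z)$. By the triangle inequality,
\begin{equation}\label{eq:segment}
\Pi((1-s)z+sx)=\{x\}\qquad\text{for }x\in\Pi(z),\ 0<s\leq1.
\end{equation}
If $x\in\partial u(z)$, then $|x|\leq2|z|+C$. For $0\leq s\leq1/4$ it follows that
\begin{equation}\label{eq:dom}
|(1-s)z+sx|\geq|z|/4-C,\qquad \phi((1-s)z+sx)\leq Ce^{-(|z|^2+|x|^2)/C}.
\end{equation}

We need three standard facts about convex functions, see \cite{Zajicek} for the first and \cite{AlbertiAmbrosio} for the others.
\begin{enumerate}
\item[(a)] The set $\{z:\dim\partial u(z)\geq k\}$ is Borel and is covered by countably many Lipschitz images of $\R^{n-k}$.
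\item[(b)] The map $\hm$ is locally of bounded variation and is differentiable almost everywhere. Its derivative $A$ is symmetric and positive semidefinite. We write $g=\nabla\cdot\hm=\mathrm{tr}\,A$.
\item[(c)] For $0<s<1$, every $y$ has a unique representation
$$y=(1-s)Z_s(y)+sX_s(y),\qquad X_s(y)\in\partial u(Z_s(y)).$$
The maps $Z_s$ and $X_s$ are Lipschitz and are gradients of convex functions. In particular, $0\leq DX_s\leq I/s$ almost everywhere.
\end{enumerate}

Define
$$c=\min_{z\in M}\dim\partial u(z)\in\{1,\ldots,n\},\qquad M_c=\{z:\dim\partial u(z)=c\}.$$
The next proposition identifies $c$ as the codimension of $M$. It is a consequence of the results on propagation of singularities by \cite{ACS} and \cite{Albano}, and we include a short version of their argument. For definable sets, \cite{Bialozyt} gives a closely related dimension formula.

\begin{prop}\label{prop:ties}
The set $M$ has Hausdorff dimension $n-c$, with $\HH^{n-c}(M_c)>0$ and $\HH^{n-c}(M\setminus M_c)=0$. For $z\in M_c$, the set $\partial u(z)$ is a $c$-dimensional ball of some radius $\rho(z)>0$, and $\Pi(z)$ is its boundary sphere. Its center $\bar z$ is the orthogonal projection of $z$ onto its affine hull.
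\end{prop}

\begin{proof}
By (a), $\dim M\leq n-c$ and $\HH^{n-c}(M\setminus M_c)=0$. Suppose that $x\in\partial u(z)\setminus K$, and that the normal cone $\Gamma$ of $\partial u(z)$ at $x$ has dimension $k$. We claim that $\HH^k(M)>0$. This is clear for $k=0$, so let $k \geq 1$ and let $B\subseteq\Gamma$ be a closed $k$-dimensional ball.

The convex functions $f_t(v)=(u(z+tv)-u(z))/t-x\cdot v$ are nonnegative. As $t\downarrow0$ they decrease to $0$ on $\Gamma$, hence uniformly on $B$. Let $P_t(v)$ minimize $f_t+|\cdot-v|^2/2$. Then $P_t$ is continuous, and
$$|P_t(v)-v|^2\leq2f_t(v),\qquad x+v-P_t(v)\in\partial u(z+tP_t(v)).$$
For small $t$ this subgradient lies outside $K$ for all $v\in B$, so $z+tP_t(B)\subseteq M$. As $P_t$ is uniformly close to the identity on $B$, Brouwer's theorem shows that the projection of $P_t(B)$ onto the span of $\Gamma$ contains a $k$-dimensional ball. This proves the claim.

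Now let $z\in M_c$. A relative interior point of $\partial u(z)$ is strictly closer to $z$ than the points of $\Pi(z)$, so it is not in $K$. It has $k=n-c$, whence $\HH^{n-c}(M)>0$. A relative boundary point has $k\geq n-c+1$, so by the claim it belongs to $K$, and hence to $\Pi(z)$. The relative boundary of $\partial u(z)$ thus lies on the sphere with center $z$ and radius $\mathrm{dist}(z,K)$. Therefore $\partial u(z)$ is the full intersection of the corresponding ball with an affine subspace.
\end{proof}

The set $M$ may be dense, so we do not measure closeness to a tie by the distance to $M$. Instead we ask how much the residual can be inflated before the fit changes. Put
$$y_s=\hm(y)+\frac{y-\hm(y)}{1-s},\qquad\tau(y)=\sup\{s\in[0,1):\hm(y)\in\Pi(y_s)\}.$$
By \eqref{eq:segment} the set in the supremum is an interval, and it is closed in $[0,1)$. The following is a tube formula in the spirit of the Steiner formulas for convex functions of \cite{Colesanti}.

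\begin{prop}\label{prop:tube}
The constant $\Lambda$ in \eqref{eq:Lambda} is finite and positive, and $\PP(\tau\leq s)\sim\Lambda s^c$ as $s\to0$. In particular, $\tau>0$ almost everywhere.
\end{prop}

\begin{proof}
If $\tau(y)>s$, then $\Pi(y_s)=\{\hm(y)\}$ by \eqref{eq:segment}. Uniqueness in (c) gives
\begin{equation}\label{eq:agree}
Z_s(y)=y_s\notin M,\qquad X_s(y)=\hm(y)\qquad\text{for }\tau(y)>s.
\end{equation}
Conversely, if $Z_s(y)\notin M$, then $X_s(y)\in\Pi(Z_s(y))$, so $X_s(y)=\hm(y)$ by \eqref{eq:segment} and $\tau(y)\geq s$. The set $O_s=Z_s^{-1}(M)$ therefore satisfies $\{\tau<s\}\subseteq O_s\subseteq\{\tau\leq s\}$, and it suffices to treat $\PP(O_s)$.

Parametrize the graph of $\partial u$ by $Z(w)=Z_{1/2}(w/2)$ and $X(w)=w-Z(w)$. The map $F_s=(1-s)Z+sX$ is a Lipschitz bijection of $\R^n$ that takes $W=Z^{-1}(M)$ onto $O_s$. Let $0\leq\lambda_1\leq\ldots\leq\lambda_n\leq1$ be the eigenvalues of $DZ(w)$. By the area formula, for Borel $f\geq0$,
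\begin{equation}\label{eq:area}
\int_{O_s}f\dd y=\int_Wf(F_s(w))J_s(w)\dd w,\qquad J_s=\prod_{i=1}^n\big((1-s)\lambda_i+s(1-\lambda_i)\big).
\end{equation}
For $z\in M$, the map $Z$ is constant on the convex set $Z^{-1}(z)=z+\partial u(z)$, which has dimension at least $c$. Hence $\lambda_1=\ldots=\lambda_c=0$ almost everywhere on $W$, and there
$$s^{-c}J_s\leq1,\qquad s^{-c}J_s\to J=\prod_{i>c}\lambda_i.$$
The limit $J$ is the $(n-c)$-dimensional Jacobian of $Z$. By (a), the coarea formula for Lipschitz maps into rectifiable sets \citep[3.2.22]{Federer} applies, and gives for Borel $f \geq 0$
\begin{equation}\label{eq:coarea}
\int_Wf(Z(w),X(w))J(w)\dd w=\int_{M_c}\int_{\partial u(z)}f(z,x)\dd\HH^c(x)\dd\HH^{n-c}(z).
\end{equation}
For $c=n$ this is simply a sum over the countable set $M$. By \eqref{eq:dom} and dominated convergence,
$$s^{-c}\PP(O_s)\to\int_W\phi(Z(w))J(w)\dd w<\infty.$$
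By \eqref{eq:coarea} and Proposition \ref{prop:ties}, the limit equals $\Lambda$ and is positive.
\end{proof}

\section{The tail of SURE}

Let $\nu=\Delta u$ be the distributional divergence of $\hm$, which is a positive Radon measure. Integration by parts gives
\begin{equation}\label{eq:df}
\df=\int\phi\dd\nu,
\end{equation}
see Theorem 2 in \cite{HansenSokol}. We first record what is needed about $\nu$. The absence of a singular part for $c\geq2$ is closely related to the SBV regularity theorem of \cite{Bianchini}. Here it follows directly from Proposition \ref{prop:tube}.

\begin{lem}\label{lem:nu}
We have $A\leq I/\tau$ almost everywhere. If $c\geq2$, then $\hm$ has weak derivative $A$, so $\nu$ has density $g$. If $c=1$, the restriction of $\nu$ to $M$ has density $2\rho$ with respect to $\HH^{n-1}$.
\end{lem}

\begin{proof}
By \eqref{eq:agree}, $A=DX_s\leq I/s$ almost everywhere on $\{\tau>s\}$. Letting $s$ range over the rationals proves the first claim. If $c\geq2$, Proposition \ref{prop:tube} gives $\E\tau^{-1}<\infty$, so
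$$\E\|DX_s-A\|\leq2\,\E\big(\tau^{-1}1(\tau\leq s)\big)\to0.$$
Moreover, $X_s\to\hm$ almost everywhere by \eqref{eq:agree}, and locally boundedly by \eqref{eq:dom}. Hence $A$ is the weak derivative.

Let $c=1$ and $z\in M_1$, with $\Pi(z)=\{x^+,x^-\}$ and $e=(x^+-x^-)/(2\rho(z))$. Then $\hm(z+tv)\to x^\pm$ as $t\downarrow0$ when $\pm v\cdot e>0$. Thus $z$ is a jump point with normal $e$ and jump $2\rho e$. The derivative of a function of bounded variation vanishes on $\HH^{n-1}$-null sets, and on the jump set its $\HH^{n-1}$-density is the tensor product of the jump and the normal \citep[Sections 3.7 and 3.9]{AFP}. Taking the trace gives the last claim.
\end{proof}

The bound $g\leq n/\tau$ shows that the tail of $g$ is $O(t^{-c})$. The main step is to prove that $g$ really does blow up, like $(c-1)/\tau$, although nothing is assumed about the curvature of $K$. We do so by computing $\PP(\tau\leq s)$ a second time, now along the residual directions, and comparing with Proposition \ref{prop:tube}. The integration formula \eqref{eq:ray} used for this is a variant of the Steiner formula for closed sets of \cite{Hug}.

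\begin{thm}\label{thm:tail}
Let $K$ be closed and nonconvex with $c\geq2$. For all $\mu$ and $\sigma$, as $t\to\infty$,
$$\PP(\nabla\cdot\hm>t)\sim(c-1)^c\Lambda\,t^{-c},\qquad\PP(\mathrm{SURE}>t)\sim\big(2\sigma^2(c-1)\big)^c\Lambda\,t^{-c}.$$
\end{thm}

\begin{proof}
We first derive the integration formula. Fix $0<s<1$ and put $T_s(y)=(1-s)y+s\hm(y)$. By \eqref{eq:segment},
$$\hm\circ T_s=\hm,\qquad 1-\tau\circ T_s=(1-s)(1-\tau).$$
Hence $Z_s$, which by \eqref{eq:agree} equals $y\mapsto y_s$ on $\{\tau>s\}$, maps this set bijectively onto $\{\tau>0\}$, with inverse $T_s$. Almost everywhere on $\{\tau>s\}$ its derivative is $(I-sA)/(1-s)$, which is positive definite by Lemma \ref{lem:nu}. The area formula gives, for Borel $f\geq0$,
\begin{equation}\label{eq:change}
\int f\dd y=\int_{\{\tau>s\}}f(y_s)\det\frac{I-sA(y)}{1-s}\dd y.
\end{equation}
In particular, $y\mapsto y_s$ pulls null sets back to null subsets of $\{\tau>s\}$. We may therefore apply the chain rule to the identity $\hm\circ Z_s=\hm$ at almost every density point of $\{\tau>s\}$, and obtain
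\begin{equation}\label{eq:chain}
A(y_s)\,\frac{I-sA(y)}{1-s}=A(y).
\end{equation}

Let $U=\{1/4\leq\tau\leq1/2\}$. For $y\in U$ and $0<t<1/4$, write $\tau=\tau(y)$ and $A=A(y)$, take $s=(\tau-t)/(1-t)$, and put
$$R_t(y)=y_s=(1-t)y_\tau+t\hm(y),\qquad G_t(y)=\frac{I-sA}{1-s}=(1-t)\frac{I-\tau A}{1-\tau}+tA.$$
Then $\tau(R_t(y))=t$. By \eqref{eq:chain} and Fubini's theorem,
\begin{equation}\label{eq:gray}
g(R_t(y))=\mathrm{tr}(AG_t^{-1})\qquad\text{for almost all }(y,t).
\end{equation}
If $0<\tau(y')<1/4$, the $s$ with $T_s(y')\in U$ form an interval of length $1/(4(1-\tau(y')))$. Let $f\geq0$ vanish on $\{\tau\geq1/4\}$. Apply \eqref{eq:change} to $4(1-\tau)f\phi\cdot(1_U\circ T_s)$, integrate over $s \in (0,1)$, and substitute $t$ for $s$, using $|\mathrm{d}s/\mathrm{d}t|=(1-\tau)/(1-t)^2$. The result is
\begin{equation}\label{eq:ray}
\E f=\int_U\int_0^{1/4}f(R_t(y))\gamma_t(y)\dd t\dd y,\qquad\gamma_t=4\,\frac{1-\tau}{1-t}\,\phi(R_t)\det G_t.
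\end{equation}

Next we let $t\to0$. Let $m(y)\geq0$ be the multiplicity of $1/\tau$ as an eigenvalue of $A$. On that eigenspace $G_t$ equals $t/\tau$. The other eigenvalues of $G_t$ are at most $3$ and have positive limits. Also, $G_t$ commutes with $A$ and $G_t\geq tA$. It follows that
\begin{equation}\label{eq:limg}
t\,\mathrm{tr}(AG_t^{-1})\leq n,\qquad t\,\mathrm{tr}(AG_t^{-1})\to m(y).
\end{equation}
Since $\hm(y)\in\Pi(y_\tau)$ and $y$ lies between $\hm(y)$ and $y_\tau$, we also get from \eqref{eq:dom} that
\begin{equation}\label{eq:limgamma}
t^{-m(y)}\gamma_t(y)\leq Ce^{-|y|^2/C},\qquad t^{-m(y)}\gamma_t(y)\to\gamma(y)\in(0,\infty).
\end{equation}

By \eqref{eq:ray}, for $\delta<1/4$,
$$\delta^{-c}\PP(\tau\leq\delta)=\int_U\int_0^1\delta^{1-c}\gamma_{\delta v}(y)\dd v\dd y.$$
As $\delta\to0$ the left hand side tends to $\Lambda<\infty$, while the integrand tends to infinity where $m<c-1$. Fatou's lemma forces $m\geq c-1$ almost everywhere on $U$. Now \eqref{eq:limgamma} allows dominated convergence, and with $U_0=\{y\in U:m(y)=c-1\}$ we find
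$$\Lambda=\frac1c\int_{U_0}\gamma\dd y.$$

Finally, $g>1/\delta$ implies $\tau<n\delta$ almost surely. For $\delta<1/(4n)$ we can therefore use \eqref{eq:gray}--\eqref{eq:limgamma} and dominated convergence once more:
\begin{align*}
\delta^{-c}\PP(g>1/\delta)&=\int_U\int_0^n\delta^{1-c}\gamma_{\delta v}(y)\,1\big(\delta v\,\mathrm{tr}(AG_{\delta v}^{-1})>v\big)\dd v\dd y\\
&\to\int_{U_0}\gamma\dd y\int_0^{c-1}v^{c-1}\dd v=(c-1)^c\Lambda.
\end{align*}
The statement on SURE follows because $\mathrm{SURE}-2\sigma^2g$ has moments of all orders.
\end{proof}

\begin{cor}\label{cor:moments}
Let $a\geq1$, and call a risk estimate unbiased if it is so for all means in some nonempty open set. An unbiased risk estimate with finite absolute moment of order $a$ at $\mu$ exists if and only if $a<c$. In that case it equals $\mathrm{SURE}$ almost everywhere.
\end{cor}

\begin{proof}
Write the estimate as $|y-\hm|^2-n\sigma^2+2\sigma^2h(y)$. By \eqref{eq:df} and uniqueness of Laplace transforms, it is unbiased if and only if $h$ is a Lebesgue density of $\nu$. For $c=1$ there is no density, since $\nu(M)>0$ by Lemma \ref{lem:nu} and Proposition \ref{prop:ties}. For $c\geq2$ the density is $g$, and Theorem \ref{thm:tail} applies.
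\end{proof}

Since $\|A\|\leq g\leq n\|A\|$, we also see that the square integrability assumed by \cite{Bellec} holds for a nonconvex least squares estimator exactly when $c\geq3$.

\section{Nearly unbiased estimates}

For $c\leq2$, finite variance requires some bias. Fix an open ball $B\subseteq\R^n$, and let
$$V(\epsilon)=\inf\Big\{\mathrm{var}_\mu(h):\ \sup_{\mu'\in B}|\E_{\mu'}h-\df(\mu')|\leq\epsilon\Big\},$$
where the infimum is over all statistics $h(y)$. Constants may now depend on $B$.

We will also consider a smoothed divergence based on a flat-top kernel \citep{Politis}. Let $\chi$ be a real, even Schwartz function whose Fourier transform $\int e^{-i\xi\cdot v}\chi(v)\dd v$ takes values in $[0,1]$ and equals $1$ for $|\xi|\leq1$. With $\chi_\delta=\delta^{-n}\chi(\cdot/\delta)$, put
\begin{equation}\label{eq:kernel}
\widehat{\df}_\epsilon=\chi_\delta*\nu=\sum_{i=1}^n(\partial_i\chi_\delta)*\hm_i,\qquad\delta=\frac{\sigma}{\sqrt{5\log(1/\epsilon)}}.
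\end{equation}
This statistic depends on neither $\mu$ nor $B$.

\begin{thm}\label{thm:price}
Let $K$ be closed and nonconvex. For all $\mu$, $\sigma$ and $B$ the following holds as $\epsilon\to0$.
\begin{enumerate}
\item[(i)] If $c\geq3$, then $V(\epsilon)\to\mathrm{var}(\nabla\cdot\hm)<\infty$.
\item[(ii)] If $c=2$, then
$$V(\epsilon)\sim\Lambda\log\log(1/\epsilon).$$
This is attained by $\widehat{\df}_\epsilon$: its bias is $o(\epsilon)$ uniformly on bounded sets, and its variance is asymptotic to $\Lambda\log\log(1/\epsilon)$.
\item[(iii)] If $c=1$, then
$$V(\epsilon)\sim\frac{4}{\pi\sigma}\int_M\rho^2\phi\dd\HH^{n-1}\cdot\left(\frac{2\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{1/2}.$$
\end{enumerate}
\end{thm}

Because $|y-\hm|^2$ has finite variance, (ii) and (iii) hold for estimation of the risk as well, with the variances multiplied by $4\sigma^4$.

By translating and scaling $K$ we assume for the rest of this section that $\mu=0$ and $\sigma=1$. We first reduce the problem to a sum of Hermite coefficients. Hermite expansions are a familiar way to build estimators with small bias, see e.g.\ \cite{Cai}. Let $H_\alpha$, $\alpha\in\mathbb{N}_0^n$, be the orthonormal Hermite polynomials. If $h=\sum h_\alpha H_\alpha\in L^2(\phi)$, then
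\begin{equation}\label{eq:hermite}
\E_{\mu'}h=\sum_\alpha h_\alpha\frac{(\mu')^\alpha}{\sqrt{\alpha!}},\qquad\bigg|\sum_{|\alpha|=k}h_\alpha\frac{(\mu')^\alpha}{\sqrt{\alpha!}}\bigg|\leq\bigg(\sum_{|\alpha|=k}h_\alpha^2\bigg)^{1/2}\frac{|\mu'|^k}{\sqrt{k!}}.
\end{equation}
Since $\df(\mu')$ is the divergence of $\mu'\mapsto\E_{\mu'}\hm$, it has an expansion of the same form with coefficients $a_\alpha=\sum_i\sqrt{\alpha_i+1}\,\E(\hm_iH_{\alpha+e_i})$. Put
$$E_k=\sum_{|\alpha|=k}a_\alpha^2,\qquad S(N)=\sum_{1\leq k\leq N}E_k,\qquad\ell=\frac{2\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$
The Cauchy--Schwarz inequality gives $E_k\leq(k+n)\E|\hm|^2$.

\begin{lem}\label{lem:hermite}
For $0<\eta<1$ and $\epsilon\to0$,
$$S((1-\eta)\ell)^{1/2}-o(1)\leq V(\epsilon)^{1/2}\leq S((1+\eta)\ell)^{1/2}.$$
\end{lem}

\begin{proof}
Let $N_\pm=\lfloor(1\pm\eta)\ell\rfloor$. By Stirling's formula $\sqrt{N_\pm!}=\epsilon^{-(1\pm\eta)+o(1)}$, whereas $C^\ell=\epsilon^{o(1)}$. The statistic $\sum_{|\alpha|\leq N_+}a_\alpha H_\alpha$ has variance $S(N_+)$. By \eqref{eq:hermite} its bias on $B$ is at most $C^\ell/\sqrt{N_+!}=o(\epsilon)$. This proves the upper bound, and shows that $V(\epsilon)=O(\ell^2)$.

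Now let $h$ have bias at most $\epsilon$ on $B$ and variance at most $V(\epsilon)+1$. Its bias is the power series with coefficients $(h_\alpha-a_\alpha)/\sqrt{\alpha!}$. By \eqref{eq:hermite}, the terms of degree above $N_+$ again contribute $o(\epsilon)$ on $B$, uniformly in $h$. The remaining polynomial is thus bounded by $2\epsilon$ on $B$. Expanding it in products of Chebyshev polynomials on a cube inside $B$ shows that its coefficients are at most $C^\ell\epsilon$ in absolute value. Hence
$$|h_\alpha-a_\alpha|\leq\sqrt{N_-!}\,C^\ell\epsilon=\epsilon^{\eta+o(1)}\qquad\text{for }|\alpha|\leq N_-.$$
There are $O(\ell^n)$ such indices, and $\mathrm{var}(h)\geq\sum_{1\leq|\alpha|\leq N_-}h_\alpha^2$. The lower bound follows.
\end{proof}

To relate $S(N)$ to the ties we smooth $\nu$. For $0<\delta<1$ let $\theta=\sqrt{1-\delta^2}$ and $\nu_\delta(y)=(\phi_\delta*\nu)(\theta y)$, where $\phi_\delta$ denotes the $\mathcal{N}(0,\delta^2I)$ density. Integration by parts gives
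\begin{equation}\label{eq:sup}
0\leq\nu_\delta(y)\leq C(1+|y|)/\delta,\qquad|\nabla\nu_\delta(y)|\leq C(1+|y|)/\delta^2.
\end{equation}
By \eqref{eq:df}, $\E_{\mu'}\nu_\delta=\df(\theta\mu')$, so $\nu_\delta$ has Hermite coefficients $\theta^{|\alpha|}a_\alpha$. Thus
\begin{equation}\label{eq:parseval}
\E\nu_\delta^2=\sum_{k\geq0}(1-\delta^2)^kE_k,\qquad\E|\nabla\nu_\delta|^2=\sum_{k\geq0}k(1-\delta^2)^kE_k.
\end{equation}

\begin{lem}\label{lem:blowup}
Let $z,v\in\R^n$ and $u_z(v)=\max_{x\in\partial u(z)}x\cdot v$. As $\delta\to0$,
$$\delta\,\nu_\delta(z+\delta v)\to(u_z*\Delta\phi)(v),\qquad\delta^2(\nabla\nu_\delta)(z+\delta v)\to\nabla(u_z*\Delta\phi)(v).$$
If $z\notin M$, the limits are zero. If $z\in M_c$, then $u_z(v)=\bar z\cdot v+\rho(z)|v_L|$, where $v_L$ is the projection of $v$ onto the linear space $L$ parallel to $\partial u(z)$.
\end{lem}

\begin{proof}
Write $\theta(z+\delta v)=z+\delta v_\delta$. Then $v_\delta\to v$, since $1-\theta=O(\delta^2)$. With $u_{z,\delta}=(u(z+\delta\,\cdot)-u(z))/\delta$, the two left hand sides equal $(u_{z,\delta}*\Delta\phi)(v_\delta)$ and $\theta(u_{z,\delta}*\nabla\Delta\phi)(v_\delta)$. Now $u_{z,\delta}\to u_z$ pointwise and $|u_{z,\delta}(v)|\leq C(1+|z|+|v|)|v|$, so dominated convergence applies. For $z\notin M$ the function $u_z$ is linear, and the last claim follows from Proposition \ref{prop:ties}.
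\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
\emph{Part (i).} By Theorem \ref{thm:tail}, $g\in L^2(\phi)$. As $g$ is unbiased, its Hermite coefficients are the $a_\alpha$. So $S(N)\to\mathrm{var}(g)$, and Lemma \ref{lem:hermite} applies.

\emph{Part (ii), lower bound.} Let $\zeta$ be the convolution on $\R^2$ of $\Delta|v|=1/|v|$ with the standard normal density. Its Fourier transform is $2\pi|\xi|^{-1}e^{-|\xi|^2/2}$, so $\int|\nabla\zeta|^2=\pi$ by Plancherel's theorem. For $z\in M_2$, Lemma \ref{lem:blowup} gives $(u_z*\Delta\phi)(v)=\rho(z)\zeta(v_L)$.

Fix $R>0$ and use \eqref{eq:area} with $s=R\delta$ to get
$$\delta^2\E|\nabla\nu_\delta|^2\geq R^2\int_{Z^{-1}(M_2)}\big|\delta^2\nabla\nu_\delta(F_s(w))\big|^2\phi(F_s(w))\,s^{-2}J_s(w)\dd w.$$
With $z=Z(w)$ and $x=X(w)$ we have $F_s(w)=z+\delta R(x-z)$ and $(x-z)_L=x-\bar z$. Fatou's lemma, Lemma \ref{lem:blowup} and \eqref{eq:coarea} give
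$$\liminf_{\delta\to0}\delta^2\E|\nabla\nu_\delta|^2\geq\int_{M_2}\rho(z)^2\phi(z)\int_{|v|\leq R\rho(z)}|\nabla\zeta(v)|^2\dd v\dd\HH^{n-2}(z).$$
The right hand side increases to $\Lambda$ as $R\to\infty$.

Put $\Psi(t)=\sum_k(1-t)^kE_k$. By \eqref{eq:parseval} we have shown that $-\Psi'(t)\geq(\Lambda-o(1))/t$ as $t\to0$, and so $\Psi(t)\geq(\Lambda-o(1))\log(1/t)$. For $t=(\log N)^2/N$, the terms of $\Psi(t)$ with $k>N$ sum to $o(1)$, because $E_k=O(k)$. Hence $S(N)\geq(\Lambda-o(1))\log N$. Since $\log\ell\sim\log\log(1/\epsilon)$, Lemma \ref{lem:hermite} yields $V(\epsilon)\geq(\Lambda-o(1))\log\log(1/\epsilon)$.

\emph{Part (ii), upper bound.} Let $\delta$ be as in \eqref{eq:kernel}. The bias of $\widehat{\df}_\epsilon$ at $\mu'$ is $\sum_i(\partial_i\beta_\delta*\hm_i)(\mu')$, where $\beta_\delta=\chi_\delta*\phi-\phi$. The Fourier transform of $\beta_\delta$ is $e^{-|\xi|^2/2}$ times a function that vanishes for $|\xi|\leq1/\delta$ and whose derivatives are bounded uniformly in $\delta$. Every Schwartz seminorm of $\beta_\delta$ is therefore $O(e^{-1/(4\delta^2)})$. As $\hm$ grows at most linearly, the absolute bias is at most $C(1+|\mu'|)\epsilon^{5/4}$.

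For the variance, write $\widehat{\df}_\epsilon=\chi_\delta*g_1+\chi_\delta*g_2$ with $g_1=\min(g,1/\delta)$ and $g_2=g-g_1$. Put $\psi=\sqrt\phi$, and let $\|\cdot\|_2$ be the norm in $L^2(\mathrm{d}y)$. By Minkowski's inequality,
$$\|\psi\,(\chi_\delta*g_1)-\chi_\delta*(\psi g_1)\|_2\leq\frac1\delta\int|\chi_\delta(v)|\,|v|\,\|\nabla\psi\|_2\dd v=O(1).$$
Plancherel's theorem and Theorem \ref{thm:tail} give
$$\|\chi_\delta*(\psi g_1)\|_2^2\leq\E g_1^2=\int_0^{1/\delta}2t\,\PP(g>t)\dd t\sim2\Lambda\log(1/\delta)\sim\Lambda\log\log(1/\epsilon).$$

It remains to show that $\E(\chi_\delta*g_2)^2=O(1)$. We have $|\chi|\leq C\kappa$ for $\kappa(v)=(1+|v|^2)^{-(n+2)/2}$. Put $\kappa_\delta=\delta^{-n}\kappa(\cdot/\delta)$. Integration by parts shows that $\int\kappa g\dd y<\infty$ and that $\kappa_\delta*g_2\leq\kappa_\delta*g\leq C(1+|y|)/\delta$. With $\tilde\phi(y)=(1+|y|)\phi(y)$ it follows that
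$$\E(\chi_\delta*g_2)^2\leq\frac C\delta\int(\kappa_\delta*g_2)\,\tilde\phi\dd y=\frac C\delta\int g_2\,(\kappa_\delta*\tilde\phi)\dd y.$$
Since $\kappa_\delta(v)\leq C\delta^2\kappa(v)$ for $|v|>1$, splitting the last convolution at $|v|=1$ gives $\kappa_\delta*\tilde\phi\leq C\phi_2+C\delta^2\kappa$, with $\phi_2$ the $\mathcal{N}(0,4I)$ density. Theorem \ref{thm:tail} for $\sigma=2$ gives $\int g_2\phi_2\dd y=O(\delta)$, and the bound follows. This proves (ii).

\emph{Part (iii).} We have $\nu_\delta(y)=\int p_\theta(y,z)\phi(z)\,\nu(\mathrm{d}z)$ for the Mehler kernel $p_\theta(y,z)=\phi_\delta(\theta y-z)/\phi(z)$, which satisfies $\int p_\theta(y,z)p_\theta(y,z')\phi(y)\dd y=p_{\theta^2}(z,z')$. By Tonelli's theorem,
$$\E\nu_\delta^2=\int\nu_{\delta'}\,\phi\dd\nu,\qquad\delta'=\sqrt{1-\theta^4}\sim\sqrt2\,\delta.$$
Lemma \ref{lem:blowup} with $v=0$ shows that $\delta'\nu_{\delta'}(z)$ tends to $0$ for $z\notin M$ and to $\sqrt{2/\pi}\,\rho(z)$ for $z\in M_1$. By Lemma \ref{lem:nu} this covers $\nu$-almost all $z$. Dominated convergence applies by \eqref{eq:sup}, and Lemma \ref{lem:nu} together with \eqref{eq:parseval} gives
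$$\sum_k(1-\delta^2)^kE_k\sim\frac{2Q}{\sqrt\pi\,\delta},\qquad Q=\int_M\rho^2\phi\dd\HH^{n-1}\in(0,\infty).$$
For $E_k \geq 0$, Karamata's Tauberian theorem \citep[XIII.5]{Feller} states that $\sum_k E_kx^k\sim b(1-x)^{-1/2}$ as $x\uparrow1$ implies $\sum_{k\leq N}E_k\sim2b\sqrt{N/\pi}$. Hence $S(N)\sim(4Q/\pi)\sqrt N$. Apply Lemma \ref{lem:hermite} and let $\eta\to0$. Undoing the scaling leaves $\Lambda$ unchanged and produces the factor $1/\sigma$ in (iii).
\end{proof}

\section{Reduced rank estimators}

We return to the set $K$ of $p\times q$ matrices of rank at most $r$, where $1\leq r<q\leq p$. In the complex case, the real and imaginary parts of the entries are independent with variance $\sigma^2$.

\begin{cor}\label{cor:rr}
For real matrices $c=2$, and
$$\Lambda=\frac\pi2\int_{\{d_r=d_{r+1}\}}d_r^2\,\phi\dd\HH^{pq-2}=\lim_{s\to0}s^{-2}\,\PP\big(d_{r+1}\geq(1-s)d_r\big).$$
At every mean, $\PP(\mathrm{SURE}>t)\sim4\sigma^4\Lambda t^{-2}$, and no unbiased estimate of the risk of $\hm(r)$ has finite variance. The smallest variance of a risk estimate with bias at most $\epsilon$ on a given ball is asymptotic to $4\sigma^4\Lambda\log\log(1/\epsilon)$.

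For complex matrices $c=3$, and $\mathrm{SURE}$ has finite variance and infinite third moment.
\end{cor}

\begin{proof}
By the Eckart--Young theorem, $M=\{d_r=d_{r+1}>0\}$, and $\tau=1-d_{r+1}/d_r$ when $d_r>0$. Suppose that the tied singular value has multiplicity $k\geq2$, and that $j$ of its copies are among the first $r$ singular values, so that $1\leq j<k$. The nearest points are then $\mathbf{Y}_0+d_r\mathbf{U}P\mathbf{V}^*$. Here $\mathbf{Y}_0$ collects the terms with larger singular values, $\mathbf{U}$ and $\mathbf{V}$ hold the $k$ tied pairs of singular vectors, and $P$ ranges over the $k\times k$ orthogonal projections of rank $j$.

The affine hull of these projections consists of all self-adjoint matrices of trace $j$. Its dimension is $k(k+1)/2-1$ over the reals and $k^2-1$ over the complex numbers. The minima, $2$ and $3$, are attained for $k=2$. In that case $\|P-I/2\|_F=1/\sqrt2$, so $\rho=d_r/\sqrt2$. The claims now follow from Proposition \ref{prop:tube}, Corollary \ref{cor:moments} and Theorems \ref{thm:tail} and \ref{thm:price}.
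\end{proof}

The constant can be checked in a case where the distribution is explicit. Take real matrices with $q=2$, $r=1$ and $\mu=0$. The sphericity statistic $4d_1^2d_2^2/(d_1^2+d_2^2)^2$ is then Beta$((p-1)/2,1)$ distributed, and \eqref{eq:rr} gives
$$\PP(\nabla\cdot\hm(1)>p+t)=1-(1-t^{-2})^{(p-1)/2}\sim\frac{p-1}{2t^2}.$$
On the other hand, $M$ consists of the positive multiples of the $p\times2$ matrices with orthonormal columns. These matrices have norm $\sqrt2$ and form a manifold of dimension $2p-3$ and volume $\sqrt2\,2^p\pi^{p-1}/(p-2)!$. For $\sigma=1$, formula \eqref{eq:Lambda} thus gives the same constant,
$$\Lambda=\frac\pi2\cdot\frac{2^{p+1}\pi^{p-1}}{(p-2)!\,(2\pi)^p}\int_0^\infty x^{2p-1}e^{-x^2}\dd x=\frac{p-1}{2}.$$

Every value of $c$ occurs among spectral function estimators. Replacing all singular values of a real matrix by $1$ gives the least squares fit among matrices with orthonormal columns. Its ties are the rank deficient matrices, so $c=p-q+1$. For square matrices there is no unbiased risk estimate, for $p=q+1$ SURE is unbiased with infinite variance, and for $p\geq q+2$ its variance is finite.

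\section{Final comments}

Codimension two is the smallest codimension for which SURE is unbiased, and it is the only one for which SURE is unbiased with infinite variance. The reduced rank estimator for real matrices is thus a boundary case. By Theorem \ref{thm:price} the defect is cheap to repair, as the bias can be made to decay doubly exponentially in the permitted variance. In codimension one, which includes best subset selection in an orthogonal design, the logarithm of the inverse bias grows only slightly faster than the square of the variance.

That tails of condition numbers reflect the codimension of the ill-posed inputs is an old theme for algebraic problems \citep{Demmel}, and for the reduced rank estimator the index two can be anticipated from \eqref{eq:rr}. Theorem \ref{thm:tail} shows that the exact tail law needs no structure beyond least squares over a closed set. It does not extend to arbitrary gradients of convex functions. For $0<b<1$ the map $y\mapsto\mathrm{sign}(y)|y|^b$ is continuous, and its derivative has tail index $1/(1-b)$.

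All limits above are for fixed dimension and known $\sigma$. The uniqueness in Corollary \ref{cor:moments} and the lower bounds in Theorem \ref{thm:price} also use that the bias is controlled on an open set of means, however small. We make no claim about estimates that are only required to be unbiased for $\mu\in K$.

\end{document}
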